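\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\sE}{\mathsf{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\pdet}{pdet}
\DeclareMathOperator{\Sc}{Sc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Local Minimax Points of Sampled Two-stage\\ Stochastic Minimax Problems}
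\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The KKT points of the sample average approximation (SAA) of a nonconvex-concave two-stage stochastic minimax problem are known to approach those of the true problem. This paper determines when the SAA also preserves local minimax points. The answer depends on whether the expectation commutes with the second derivative of the recourse function. If it does, then outside a set of first-stage cost vectors of vanishing measure, the KKT points of the two problems are in one-to-one correspondence, and so are the local minimax points. For continuously distributed right-hand sides and arbitrary convex-concave recourse, we prove the converse and compute the limiting expected numbers of sampled KKT points and local minimax points near a true interior KKT point. These numbers can be exponential in the dimension. For linear-quadratic problems whose kinks span all directions of the minimizing player, and for almost every cost vector, every interior KKT point is almost surely a cluster point of sampled local minimax points. A quadratic relaxation of the second stage with parameter $\lambda_N\to0$ restores the correspondence when $N\lambda_N\to\infty$, and this threshold is sharp.
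\end{abstract}

\section{Introduction}

We study the two-stage stochastic minimax problem
\begin{equation}\label{eq:P}
\min_{x\in X}\max_{y\in Y}\; f(x)+\psi_1(x,y)-g(y)+Q(x,y)-b_x^\top x+b_y^\top y,
\end{equation}
where $Q(x,y):=\E[\psi_2(x,y,\xi)]$ and
\begin{equation}\label{eq:second}
\psi_2(x,y,\xi):=\min_{T(\xi)x+W(\xi)x_2\le h(\xi)}\;\;\max_{A(\xi)y+B(\xi)y_2\le c(\xi)}F_2(x_2,y_2,\xi).
\end{equation}
The sets $X\subset\R^{n_1}$ and $Y\subset\R^{m_1}$ are nonempty, convex and compact, $\xi$ is a random vector, and $b=(b_x,b_y)$ is the first-stage cost vector. Throughout, the data are as follows.
\begin{itemize}
\item The functions $f$ and $g$ are finite and convex. The gradient of $\psi_1$ is $L$-Lipschitz with $L\ge1$, and $\psi_1(x,\cdot)$ is $\sigma$-strongly concave with $\sigma>0$. The function $\psi_1(\cdot,y)$ may be nonconvex.
\item The function $F_2(\cdot,\cdot,\xi)$ is convex-concave. It may be linear or nonsmooth.
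\end{itemize}
We allow $m_1=0$, which gives a two-stage stochastic program with a nonconvex first stage. The sample average approximation (SAA) replaces $Q$ by $Q_N:=\frac1N\sum_{i=1}^N\psi_2(\cdot,\cdot,\xi^i)$, where $\xi^1,\xi^2,\dots$ are independent copies of $\xi$.

The model is due to Sun and Chen \cite{SC}. For a smooth, strongly convex-strongly concave second stage with recourse matrices of full row rank, they proved that $\psi_2$ has a Lipschitz gradient and that KKT points of the SAA approach the true KKT set. Consistency of stationary points is also known for other nonconvex stochastic problems \cite{CSS,DD}. A KKT point, however, may maximize the cost of the minimizing player. The points that solve the game locally are the local minimax points of Jin et al.\ \cite{JNJ}. Does a local minimax point of the SAA approximate a local minimax point of the true problem?

For smooth minimization, such questions are answered through uniform convergence of Hessians. Bastin et al.\ \cite{BCT} studied second-order consistency in this way. Mei et al.\ \cite{MBM} matched the critical points of empirical and population risks when the losses have Lipschitz Hessians. These hypotheses generally fail for recourse functions, whose second derivatives jump when the active set changes. Tian and Royset showed that uniform laws of large numbers for generalized derivatives can fail \cite{TR1}, and recovered them under additional structural conditions \cite{TR2}. The closest negative result is due to Wang, D\'iaz and Jiang \cite{WDJ}. For a particular nonsmooth model, they proved that sharp empirical local minimizers appear near a set of population saddle points with probability bounded away from zero. We know of no earlier result that characterizes when this happens.

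The paper makes the following contributions.
\begin{itemize}
\item If the expectation commutes with the second derivative of $\psi_2$, then the SAA reproduces the KKT points and the local minimax points one by one, except for cost vectors in a set of vanishing measure (Theorem~\ref{t:transfer}). This covers the second-stage problems of \cite{SC}. No continuity of Hessians, semialgebraicity or nondegeneracy is assumed. Near a nondegenerate point, a sample size proportional to the dimension, up to logarithms, gives local uniqueness (Theorem~\ref{t:finite}).

\item For continuously distributed right-hand sides, the failure of this interchange is measured by a positive semidefinite matrix $R=\diag(R_x,R_y)$, and the condition $R=0$ is necessary as well as sufficient (Theorem~\ref{t:iff}). We compute the limiting expected numbers of sampled KKT points and local minimax points near an interior KKT point (Theorem~\ref{t:count}). Let $\bar\psi$ be the value of the inner maximization in \eqref{eq:P}. If the sampled cost is strongly concave in $x$ between its kinks, these numbers are
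\[
\frac{\det(2R_x-\nabla^2\bar\psi)}{|\det\nabla^2\bar\psi|}
\qquad\text{and}\qquad
\frac{\det R_x}{|\det\nabla^2\bar\psi|}.
\]
In linear-quadratic problems with $R_x\succ0$, even the interior maximizers of $\bar\psi$ are almost surely cluster points of sampled local minimizers, for almost every $b$ (Theorem~\ref{t:cluster}).

\item A quadratic relaxation of the second-stage constraints removes the spurious points for every $R$, provided that its parameter tends to zero more slowly than $1/N$. This rate cannot be improved (Theorem~\ref{t:relax}).
\end{itemize}

The proofs count solutions with the area formula, so they need laws of large numbers for second derivatives only at one point at a time. The tools are classical. The combination of Minty's parametrization with the area formula follows Alberti and Ambrosio \cite{AA}. Our counting identity is a Kac--Rice formula \cite{AW}, and genericity in the cost vector goes back to Spingarn and Rockafellar \cite{SR}. The determinants above are familiar from Hessian measures of convex functions \cite{CH}. In one variable, the count reduces to the crossings of an empirical distribution function with a line \cite{Takacs}.

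Section~2 contains examples, assumptions and definitions. Section~3 proves the positive results. Section~4 counts the spurious points and proves the converse. Section~5 treats the relaxed SAA, and Section~6 concludes. A stability lemma for local minimizers is proved in the Appendix.

\medskip
\noindent{\bf Notation} We write $z=(x,y)$, $Z=X\times Y$ and $d=n_1+m_1$. The \emph{operator} of a convex-concave function $\phi$ is the monotone map $\partial_x\phi\times\partial_y(-\phi)$. The matrix $\sE=\diag(I,-I)$ changes the sign of the concave block. The symbols $D$, $|\cdot|$ and $\#$ stand for the Jacobian, Lebesgue measure and cardinality, and $\B(z,r)$ is an open ball. The normal cone to $X$ is $\mathcal N_X$. The constant $C$ may change from line to line and never depends on $N$. An empty matrix has determinant one and is positive definite.

\section{Examples, assumptions and concepts}

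The first example shows the size of the effect for the simplest linear recourse.

\begin{example}[Overproduction with economies of scale]\label{ex:1}
Let $m_1=0$, $n_1=n$, $X=[0,\frac12]^n$, $f=0$ and $\psi_1(x)=-\frac\theta2\|x\|^2$ with $\theta>0$. Surplus production is disposed of at unit cost, so that $\psi_2(x,\xi)=\sum_k(x_k-\xi_k)_+$. The demands $\xi_k$ are independent. Their common density is $C^1$, has compact support, and equals one near $[0,\frac12]$. The true objective has Hessian $(1-\theta)I$.

For $\theta=\frac12$ the true problem is strongly convex. By Corollary~\ref{c:det}, an interior solution is nevertheless surrounded, on average over the cost and the sample as $N\to\infty$, by $2^n$ sampled local minimizers and $3^n$ sampled KKT points. For $\theta=\frac32$ an interior KKT point is the global \emph{maximizer}. It too is surrounded by $2^n$ sampled local minimizers on average.
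\end{example}

The second example shows that some cost vectors must be excluded even in the setting of \cite{SC}.

\begin{example}[An exceptional cost vector]\label{ex:2}
Let $X=Y=[-1,1]$ and $f=g=0$, and let $\xi$ be uniform on $[0,2\pi]$. Take a smooth $\beta\ge0$ with support in $(1,2)$ and maximum one. The function
\[
\omega(x,\xi):=2x\sum_{k\ge1}\beta(2^kx)\cos(2^k\xi)
\]
is Lipschitz. For large $C$, the function $q(x,\xi):=\int_0^x(C(s+2)+\omega(s,\xi))\,ds$ is strongly convex, and it is increasing on $[-1,\infty)$. With $F_2=q(x_2,\xi)-y_2^2$ and the constraints $x_2\ge x$ and $y_2\le1$, we get $\psi_2=q(x,\xi)$. Put $\psi_1=-\frac12(C(x+2)^2+x^2+y^2)$ and $b=0$.

The true derivative in $x$ is $-x$, so the local minimax points are $(\pm1,0)$. On $(2^{-k},2^{1-k})$ the sampled derivative is $x(2\beta(2^kx)c_k-1)$, where $c_k=\frac1N\sum_i\cos(2^k\xi^i)$. The doubling map of the $N$-torus is ergodic, so almost surely (a.s.) $c_k>\frac12$ for infinitely many $k$. Thus, for every $N$, infinitely many sampled local minimax points accumulate at the origin.
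\end{example}

We denote the operators of $\psi_2(\cdot,\cdot,\xi)$, $Q$ and $Q_N$ by $\Gamma(\cdot,\xi)$, $\Gamma$ and $\Gamma_N$. We also put
\begin{gather*}
G_1:=\sE\nabla\psi_1,\qquad G:=G_1+\Gamma,\\
\Lambda:=(\partial f+\mathcal N_X)\times(\partial g+\mathcal N_Y),\qquad \Pi:=(I+\Lambda)^{-1}.
\end{gather*}
When $f=g=0$, the map $\Pi$ is the projection onto $Z$. The first assumption is in force throughout. The other two are invoked where needed.

\begin{assumption}\label{a:basic}
Each $\psi_2(\cdot,\cdot,\xi)$ is finite and convex-concave on $\R^d$, each $\psi_2(z,\cdot)$ is integrable, and $Q$ has a locally Lipschitz gradient.
\end{assumption}

\begin{assumption}[Interchange]\label{a:inter}
There is a Borel selection $a(z,\xi)\in\Gamma(z,\xi)$ such that, for almost every (a.e.) $w\in\R^d$, the derivative $D_w[a(\Pi w,\xi)]$ exists a.s., is integrable, and has mean $D_w[\Gamma(\Pi w)]$.
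\end{assumption}

Assumption~\ref{a:inter} holds whenever $\Gamma(\cdot,\xi)$ is single-valued and Lipschitz on $Z$ with an integrable modulus. This follows from the theorems of Rademacher and Fubini and from dominated convergence. Lipschitz continuity is what \cite[Lemma 3.1]{SC} provides.

\begin{assumption}[Continuous right-hand sides]\label{a:rhs}
We have $\xi=(\zeta,\eta)$ and
\[
\psi_2(z,\xi)=v(\T z-\zeta,\eta),
\]
where $\T=\diag(T(\eta),A(\eta))\in\R^{\ell\times d}$ is bounded. The function $v$ is measurable in $\eta$, and $v(\cdot,\eta)$ is convex-concave on $\R^\ell$ and bounded on bounded sets, uniformly in $\eta$. The vector $\zeta$ is independent of $\eta$ and has a compactly supported $C^1$ density $p$.
\end{assumption}

In \eqref{eq:second}, $\zeta$ collects the right-hand sides of the constraints that link the two stages, and $\eta$ collects all other data.

\begin{definition}
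Let $\bar\psi(x)$ be the value of the inner maximization in \eqref{eq:P}. The set of KKT points is
\[
S_{kkt}(b):=\{z\in Z:\ b\in G(z)+\Lambda(z)\}.
\]
The set $S_l(b)$ of local minimax points consists of the pairs $(x,y)$ such that $x$ is a local minimizer of $\bar\psi$ on $X$ and $y$ is the corresponding maximizer. If $Q$ is replaced by a finite convex-concave function $Q_N$, we write $\bar\psi_N$, $S^N_{kkt}(b)$ and $S^N_l(b)$.
\end{definition}

\begin{definition}\label{d:faithful}
We call $Q_N$ \emph{$\epsilon$-faithful at $b$} if there is a bijection from $S^N_{kkt}(b)$ onto $S_{kkt}(b)$, both sets being finite, that moves no point by more than $\epsilon$ and maps $S^N_l(b)$ onto $S_l(b)$. For a bounded Borel set $\C$ of costs, put
\[
e_N(\epsilon,\C):=\int_\C\#S^N_{kkt}(b)\;\one\{Q_N\text{ is not $\epsilon$-faithful at }b\}\,db.
\]
A random sequence $\{Q_N\}$ is \emph{faithful} if $e_N(\epsilon,\C)\to0$ in probability for all $\epsilon>0$ and $\C$.
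\end{definition}

KKT points always exist. Faithfulness therefore says that both the measure of the exceptional costs and the average number of spurious points tend to zero. The solution sets have jointly measurable graphs, so all counts and events below are measurable for the completed measures.

\begin{remark}\label{r:prox}
For $0<t\le1/(2L)$, let
\[
\pi_N(x'):=\argmin_{x\in X}\Big\{\bar\psi_N(x)+\frac1{2t}\|x-x'\|^2\Big\},
\]
and define $\pi$ from $\bar\psi$ in the same way. These maps are $2$-Lipschitz. The added quadratic makes \eqref{eq:P} strongly convex-strongly concave. Hence $x=\pi_N(x')$ if and only if $x$ and its maximizer $y$ form a KKT point for the cost $b+((x'-x)/t,0)$. In particular, KKT points correspond bijectively to fixed points of $\pi_N$, and every local minimizer of $\bar\psi_N$ is a fixed point.
\end{remark}

We use three classical facts.
\begin{itemize}
\item[(F1)] \cite[3.1.8 and 3.2.5]{Federer} Let $\Phi:\R^k\to\R^k$ be locally Lipschitz, or differentiable at each point of the measurable set $\mathcal W$. For measurable $\varphi\ge0$,
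\[
\int\sum_{w\in\mathcal W,\ \Phi(w)=b}\varphi(w)\,db=\int_{\mathcal W}\varphi\,|\det D\Phi|\,dw.
\]
For locally Lipschitz $\Phi$, a.e.\ $b$ is therefore a \emph{regular value}, meaning that $D\Phi$ exists and is nonsingular at every preimage. Such a preimage is isolated and has local degree $\operatorname{sign}\det D\Phi$.

\item[(F2)] \cite[Theorems 35.2, 35.4 and 35.7]{Rock} A pointwise bounded family of finite convex-concave functions is equi-Lipschitz on bounded sets. If a sequence of such functions converges to $Q$ at the rational points, it converges locally uniformly. Since $Q$ is $C^1$, the operators then converge to $\Gamma$ locally uniformly, and uniformly over all selections.

\item[(F3)] \cite{AAW} Let $v$ be finite and convex-concave with operator $V$. Then $V$ is maximal monotone. The function
\begin{equation}\label{eq:moreau}
v_\lambda(s_x,s_y):=\min_{s'_x}\max_{s'_y}\Big\{v(s'_x,s'_y)+\frac{\|s'_x-s_x\|^2-\|s'_y-s_y\|^2}{2\lambda}\Big\}
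\end{equation}
is convex-concave, and its operator is $V_\lambda=\lambda^{-1}(I-(I+\lambda V)^{-1})$. This map is $1/\lambda$-Lipschitz. As $\lambda\downarrow0$, $V_\lambda(s)$ tends to the least-norm element of $V(s)$, and its norm never exceeds the norm of that element.
\end{itemize}

\section{Sample average approximation under the interchange condition}

We begin with a deterministic criterion. It allows $\Gamma_N$ to be set-valued.

\begin{proposition}\label{p:criterion}
Let $Q_N$ be finite convex-concave functions.
\begin{itemize}
\item[(i)] $e_N(\epsilon,\C)$ is bounded by a constant that does not depend on $Q_N$.
\item[(ii)] Suppose that $Q_N\to Q$ pointwise, and that $\Gamma_N$ has a Borel selection $a_N$ such that, for a.e.\ $w$, the derivatives $D(a_N\circ\Pi)(w)$ exist and converge to $D(\Gamma\circ\Pi)(w)$. Then $e_N(\epsilon,\C)\to0$ for all $\epsilon$ and $\C$.
\end{itemize}
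\end{proposition}

\begin{proof}
(i) The operator $\Gamma_N+\Lambda$ is maximal monotone, so $\mathcal J_N:=(I+\Gamma_N+\Lambda)^{-1}$ is a firmly nonexpansive map of $\R^d$ into $Z$. Put
\[
\Psi_N(u):=G_1(\mathcal J_Nu)+u-\mathcal J_Nu,
\]
and define $\mathcal J$ and $\Psi$ from $\Gamma$ likewise. The map $u\mapsto\mathcal J_Nu$ is a bijection from $\Psi_N^{-1}(b)$ onto $S^N_{kkt}(b)$, with inverse $z\mapsto z+b-G_1(z)$.

The map $\Psi_N$ is $(L+1)$-Lipschitz, and $\|\Psi_N(u)-u\|\le\max_{z\in Z}\|G_1(z)-z\|$. Hence one open ball $\Omega$ contains $\Psi^{-1}(\C)$ and every $\Psi_N^{-1}(\C)$. Let $n_N(b)$ and $n(b)$ count the preimages of $b$ in $\Omega$ under $\Psi_N$ and $\Psi$. By (F1),
\[
e_N(\epsilon,\C)\le\int n_N\,db\le(L+1)^d|\Omega|.
\]

(ii) By (F2), $\delta_N:=\sup\{\|a-\Gamma(z)\|:z\in Z,\ a\in\Gamma_N(z)\}\to0$. For each $u$ we have $\mathcal J_Nu=\mathcal J(u+e)$ for some $e$ with $\|e\|\le\delta_N$. Thus $\mathcal J_N\to\mathcal J$ and $\Psi_N\to\Psi$ uniformly. A regular value $b$ of $\Psi$ has finitely many preimages, each of nonzero local degree. Each of them is therefore a limit of points of $\Psi_N^{-1}(b)$. By dominated convergence,
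\begin{equation}\label{eq:lower}
\int(n-n_N)_+\,db\to0.
\end{equation}

We next show that
\begin{equation}\label{eq:upper}
\limsup_{N\to\infty}\int n_N\,db\le\int n\,db.
\end{equation}
Put $\Theta(w):=w+\Gamma(\Pi w)$ and $\Theta_N(w):=w+a_N(\Pi w)$. Since $w-\Pi w\in\Lambda(\Pi w)$, we have $\mathcal J\circ\Theta=\mathcal J_N\circ\Theta_N=\Pi$. It follows that $\Theta_N$ is injective, and that $\Theta$ is a Lipschitz homeomorphism with inverse $u\mapsto u-\Gamma(\mathcal Ju)$. Moreover,
\begin{equation}\label{eq:diff}
\Theta_N-\Theta=\Psi_N\circ\Theta_N-\Psi\circ\Theta=a_N\circ\Pi-\Gamma\circ\Pi.
\end{equation}

Fix $\delta>0$. By Egorov's theorem, there is a compact set $\mathcal W\subset\Theta^{-1}(\Omega)$ with $|\Theta(\mathcal W)|\ge|\Omega|-\delta$ on which all the maps in \eqref{eq:diff} are differentiable and the derivative of the right-hand side tends to zero uniformly. For large $N$ we have $\Theta_N(\mathcal W)\subset\Omega$. By injectivity and (F1),
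\[
|\Theta_N(\mathcal W)|=\int_{\mathcal W}|\det D\Theta_N|\to|\Theta(\mathcal W)|.
\]
Counting the preimages inside and outside $\Theta_N(\mathcal W)$ separately gives
\[
\int n_N\,db\le\int_{\mathcal W}|\det D(\Psi_N\circ\Theta_N)|+(L+1)^d\,|\Omega\setminus\Theta_N(\mathcal W)|.
\]
The first term tends to $\int_{\mathcal W}|\det D(\Psi\circ\Theta)|\le\int n\,db$. The second has upper limit at most $(L+1)^d\delta$. This proves \eqref{eq:upper}, and with \eqref{eq:lower} we obtain $\int|n_N-n|\,db\to0$.

Finally, let $b\in\C$ be a regular value of $\Psi$, and consider the large $N$ for which $n_N(b)=n(b)$. The sampled KKT points that converge to the true ones then exhaust $S^N_{kkt}(b)$. By Lemma~\ref{l:type} in the Appendix, $Q_N$ is $\epsilon$-faithful at $b$ for all but finitely many of these $N$. The indicator in Definition~\ref{d:faithful} therefore tends to zero in measure on $\C$. Since $n_N\to n$ in $L^1$, we conclude that $e_N(\epsilon,\C)\to0$.
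\end{proof}

\begin{theorem}\label{t:transfer}
Under Assumption~\ref{a:inter}, the SAA is faithful. In fact, a.s.\ $e_N(\epsilon,\C)\to0$ for all $\epsilon$ and $\C$.
\end{theorem}

\begin{proof}
The strong law of large numbers at the rational points and (F2) give $Q_N\to Q$ a.s. Take $a_N=\frac1N\sum_ia(\cdot,\xi^i)$. For a.e.\ $w$, the strong law gives $D(a_N\circ\Pi)(w)\to D(\Gamma\circ\Pi)(w)$ a.s. By Fubini's theorem, Proposition~\ref{p:criterion} (ii) applies to a.e.\ sample sequence.
\end{proof}

In particular, if $b$ has a density and is independent of the sample, the SAA is $\epsilon$-faithful at $b$ with probability tending to one.

Near a nondegenerate KKT point, the set of costs at which local uniqueness fails is exponentially small. We state this for Robinson's normal map \cite{Robinson}
\[
H(w):=G(\Pi w)+w-\Pi w
\]
and its sampled version $H_N$. Solutions of $H_N(w)=b$ correspond bijectively to sampled KKT points through $z=\Pi w$.

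\begin{theorem}\label{t:finite}
Suppose that each $\Gamma(\cdot,\xi)$ is single-valued, $L$-Lipschitz and bounded by $L$ on $Z$. Let $0<r\le1$ and $\alpha>0$, and suppose that a matrix $K$ satisfies
\[
\|K^{-1}\|\le1/\alpha,\qquad\|DH(w)-K\|\le\alpha/4\quad\text{for a.e. }w\in\B(w^*,r).
\]
Let $b$ be independent of the sample and uniform on $\B(H(w^*),s)$, where $0<s\le\alpha r/4$. Then $H_N(w)=b$ has exactly one solution in $\B(w^*,r)$, except with probability at most
\[
4d\Big(\frac{9Lr}{s}\Big)^d\exp\Big(-\frac{N\alpha^2r^2}{2048L^2}\Big).
\]
\end{theorem}

\begin{proof}
We use the matrix Hoeffding inequality \cite[Theorem 1.3]{Tropp} in the following form. An average of $N$ independent centered vectors in $\R^d$, or $d\times d$ matrices, of norm at most $2L$ has norm at least $\tau$ with probability at most $2d\exp(-N\tau^2/(32L^2))$.

The maps $H$ and $H_N$ are $3L$-Lipschitz, so $\alpha\le4L$. Their difference is $2L$-Lipschitz. The closure of $\B(w^*,r)$ has an $\alpha r/(16L)$-net with at most $(36L/\alpha)^d\le(9Lr/s)^d$ points. Apply the inequality at these points with $\tau=\alpha r/8$. Except with half the stated probability, $\|H_N-H\|\le\alpha r/4$ on the closed ball. In that case
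\[
\|H_N(w)-b-K(w-w^*)\|\le\tfrac34\alpha r<\|K(w-w^*)\|
\]
on its boundary, so the degree of $H_N$ at $b$ is $\operatorname{sign}\det K$.

Let $\mathcal W$ be the set of $w\in\B(w^*,r)$ at which $DH_N$ does not exist or $\|DH_N-K\|\ge\alpha$. The inequality with $\tau=\alpha/2$ and Fubini's theorem give
\[
\E|\mathcal W|\le2d\,|\B(w^*,r)|\exp(-N\alpha^2/(128L^2)).
\]
Since $|H_N(\mathcal W)|\le(3L)^d|\mathcal W|$, the event $b\in H_N(\mathcal W)$ also has at most half the stated probability. Outside both events, every solution has local degree $\operatorname{sign}\det K$. Hence there is exactly one.
\end{proof}

Example~\ref{ex:2} shows that the conclusion is false for $s=0$.

\section{Sample average approximation with continuous right-hand sides}

Assumption~\ref{a:rhs} holds throughout this section.

\subsection{Interchange of the expectation and the second derivative}

Fix $\eta$, let $V$ be the operator of $v(\cdot,\eta)$, and put $J:=(I+V)^{-1}$. Minty's map $w\mapsto(Jw,w-Jw)$ parametrizes the graph of $V$.

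Wherever $P:=DJ(w)$ exists, it satisfies $e^\top Pe\ge\|Pe\|^2$ for all $e$. Hence $\|P\|\le1$ and $\ker P=\ker P^\top$. By (F3), $\sE(I-P)$ is the Hessian of $v_1$, so $\sE P$ is symmetric. It follows that $\ker P$ is invariant under $\sE$. It therefore has an orthonormal basis $e_1,\dots,e_k$ in which each vector lies in the convex block or in the concave block.

Let $\pdet P>0$ be the determinant of $P$ on $(\ker P)^\perp$, and let $P^+$ be the pseudoinverse. Define
\[
K:=\T^\top(P^+-I)\T,\qquad U:=\T^\top(e_1,\dots,e_k).
\]
The columns of $U$ are the normals to the kinks of the recourse function, and $K$ is its curvature along them. Let $\kappa$ be the sum of the absolute values of all minors of $K$. On the pairs $(\eta,w)$ we consider the measures
\[
\mu_z^k:=\one\{\dim\ker P=k\}\,\pdet(P)\,p(\T z-Jw)\,dw\,\Pp(d\eta).
\]
Let $\rho_z$ be the image of $\mu_z^1$ under $(\eta,w)\mapsto U\in\R^d$. The sign chosen for $e_1$ will not matter. Finally, let $\Gamma^\lambda(z,\xi):=\T^\top V_\lambda(\T z-\zeta)$ for $0<\lambda\le1$.

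\begin{lemma}\label{l:defect}
The following statements hold, with constants uniform for $z,z'$ in a bounded set.
\begin{itemize}
\item[(i)] We have $\pdet(P)(1+\kappa)\le C$, and each $\mu_z^k$ is carried by $\{\|w\|\le C\}$. The measure $\mu_z^0$ is a probability measure under which $(\T z-Jw,\eta)$ has the law of $\xi$. For this scenario, $\Gamma(\cdot,\xi)$ is single-valued and differentiable at $z$, with value $\T^\top(w-Jw)$ and derivative $K$.
\item[(ii)] The map $\Gamma$ is $C^1$, and the \emph{defect} $R(z):=D\Gamma(z)-\E[D\Gamma(z,\xi)]$ is continuous. It satisfies
\[
R(z)=\int uu^\top\rho_z(du)=\diag(R_x(z),R_y(z))\succeq0.
\]
\item[(iii)] $\E[D\Gamma^\lambda(z,\xi)]\to D\Gamma(z)$ boundedly as $\lambda\downarrow0$, and
\[
\E\|D\Gamma^\lambda(z,\xi)\|^2\le C/\lambda,\qquad\E\|\Gamma(z,\xi)-\Gamma(z',\xi)\|^2\le C\|z-z'\|.
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) By (F2), $V$ is locally bounded, uniformly in $\eta$. This bounds $w$. A minor of an inverse matrix, multiplied by the determinant of the matrix, is up to sign a minor of the matrix itself. Applied on $(\ker P)^\perp$ and combined with the Cauchy--Binet formula, this bounds $\pdet(P)\kappa$.

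The map $J^{-1}=I+V$ has a closed graph and nonempty convex values. If $P$ is invertible at $w$, then $w$ is isolated in $J^{-1}(Jw)$ and hence is its only element. Thus $w'\in J^{-1}(s')$ tends to $w$ as $s'\to Jw$, and $w'-w=P^{-1}(s'-Jw)+o(\|s'-Jw\|)$. By (F1), $J$ carries $\det P\,dw$ to Lebesgue measure. The remaining claims follow.

(ii) and (iii) We have $\Gamma(z)=\E[\T^\top\!\int V(s)p(\T z-s)\,ds]$, which is $C^1$. The same formula holds for $\E[\Gamma^\lambda(z,\xi)]$ with $V_\lambda$ in place of $V$, and $V_\lambda\to V$ a.e.\ and locally boundedly. Differentiating $p$ under the integral gives
\[
\E[D\Gamma^\lambda(z,\xi)]=D\,\E[\Gamma^\lambda(z,\xi)]\to D\Gamma(z).
\]
The map $J^\lambda:=(1-\lambda)J+\lambda I$ is a bi-Lipschitz homeomorphism with derivative $P_\lambda:=(1-\lambda)P+\lambda I$, and $V_\lambda(J^\lambda w)=w-Jw$. Substituting $s=J^\lambda w$ yields
\begin{equation}\label{eq:adj}
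\E[D\Gamma^\lambda(z,\xi)]=\E\int\T^\top(I-P)\operatorname{adj}(P_\lambda)\T\;p(\T z-J^\lambda w)\,dw.
\end{equation}
The integrand is bounded and has bounded support, uniformly in $\lambda$, so we may let $\lambda\downarrow0$. The matrix $(I-P)\operatorname{adj}P$ equals $\det(P)(P^{-1}-I)$ for $k=0$, equals $\pdet(P)e_1e_1^\top$ for $k=1$, and vanishes for $k\ge2$. This proves the formula for $R$. Continuity follows from that of $p$.

The same substitution gives $\E\|D\Gamma^\lambda(z,\xi)\|\le C$. Since $\|D\Gamma^\lambda\|\le C/\lambda$, the first bound in (iii) follows. Integrating along $[z,z']$ and letting $\lambda\downarrow0$ gives $\E\|\Gamma(z,\xi)-\Gamma(z',\xi)\|\le C\|z-z'\|$. This implies the second bound, because $\Gamma(\cdot,\xi)$ is bounded.
\end{proof}

\subsection{Expected numbers of KKT points and local minimax points}

In the rest of this section, $f=g=0$ and $\psi_1$ is $C^2$. We split the true Jacobian as
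\[
DG(z)=\Sigma(z)+R(z),\qquad\Sigma(z):=DG_1(z)+\E[D\Gamma(z,\xi)].
\]
Between its kinks, the SAA has approximately the Jacobian $\Sigma$.

Let $U=(u_1,\dots,u_j)$ have each column in $\R^{n_1}\times\{0\}$ or in $\{0\}\times\R^{m_1}$. The orthogonal complement of its columns has the form $\Ls=\Ls_x\times\Ls_y$. For a $d\times d$ matrix $\Sigma$, let $\Sigma_\Ls$ be its compression to $\Ls$, and put
\[
\Delta(\Sigma,U):=\det\begin{pmatrix}\Sigma&U\\-U^\top&0\end{pmatrix}=\det(U^\top U)\det\Sigma_\Ls.
\]
This is the coefficient of $t_1\cdots t_j$ in the multiaffine polynomial $\det(\Sigma+\sum_it_iu_iu_i^\top)$.

We only meet matrices for which $\sE\Sigma$ is symmetric and the $yy$-block of $\Sigma_\Ls$ is at least $\sigma I$. The Schur complement $\Sc(\Sigma_\Ls)$ of this block is then the symmetric matrix given by
\begin{equation}\label{eq:schur}
x^\top\Sc(\Sigma_\Ls)x=\max_{y\in\Ls_y}\,(x,y)^\top\sE\Sigma\,(x,y),\qquad x\in\Ls_x.
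\end{equation}
At an interior KKT point, $\Sc(DG)=\nabla^2\bar\psi$. Define
\[
\Delta_{kkt}:=|\Delta|,\qquad\Delta_l:=|\Delta|\,\one\{\Sc(\Sigma_\Ls)\succ0\}.
\]
Both are continuous in $\Sigma$, because $\det\Sc(\Sigma_\Ls)$ is a factor of $\Delta$. For $\bullet\in\{kkt,l\}$, set
\begin{equation}\label{eq:I}
I_\bullet(z):=\sum_{j=0}^d\frac1{j!}\int\Delta_\bullet(\Sigma(z),U)\,\rho_z^{\otimes j}(dU),\qquad M_\bullet(z):=\frac{I_\bullet(z)}{|\det DG(z)|},
\end{equation}
the latter when $DG(z)$ is nonsingular. By dominated convergence, $I_\bullet$ is continuous.

\begin{theorem}\label{t:count}
Let $O\subset\inte Z$ be open, let $\bullet\in\{kkt,l\}$, and put $\nu_N^\bullet(b):=\#(S^N_\bullet(b)\cap O)$.
\begin{itemize}
\item[(i)] For every bounded continuous $\gamma\ge0$,
\[
\lim_{N\to\infty}\int\gamma(b)\,\E[\nu_N^\bullet(b)]\,db=\int_O\gamma(G(z))\,I_\bullet(z)\,dz.
\]
If $DG$ is nonsingular on $O$, the limit equals $\int\gamma(b)\sum_{z\in S_{kkt}(b)\cap O}M_\bullet(z)\,db$.
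\item[(ii)] Let $DG(z^*)$ be nonsingular, and let $O$ be a sufficiently small ball about $z^*$. Suppose that the cost is sampled too: $b_N$ is the average of $N$ independent Gaussian vectors with mean $G(z^*)$ and a common nonsingular covariance, independent of the $\xi^i$. Then $\E[\nu_N^\bullet(b_N)]\to M_\bullet(z^*)$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: a parametrization of all KKT points.} Fix $\eta^1,\dots,\eta^N$, and let the subscript $i$ refer to $\eta^i$. Define a Lipschitz map $\mathcal F(z,w_1,\dots,w_N)=(b,\zeta^1,\dots,\zeta^N)$ on $O\times\R^{N\ell}$ by
\begin{equation}\label{eq:F}
b=G_1(z)+\frac1N\sum_i\T_i^\top(w_i-J_iw_i),\qquad\zeta^i=\T_iz-J_iw_i.
\end{equation}
A point $z\in O$ is a sampled KKT point for the data $(b,\zeta)$ exactly when $\mathcal F(z,w)=(b,\zeta)$ for some $w$. For fixed $z$ these $w$ form a convex set. Preimages of bounded sets are bounded, so by (F1) a.e.\ $(b,\zeta)$ is a regular value with a finite preimage. For such data $w$ is unique, and the preimages correspond bijectively to the KKT points in $O$.

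Put $\Sigma_N:=DG_1(z)+\frac1N\sum_iK_i$. If every $P_i$ is invertible, block elimination gives $|\det D\mathcal F|=|\det\Sigma_N|\prod_i\det P_i$. In general, let $k_i:=\dim\ker P_i$, $k:=\sum_ik_i$ and $U:=(U_1,\dots,U_N)$. Add to each $P_i$ the projector onto its kernel, multiplied by $\tau>0$. The same elimination gives
\[
\tau^k\prod_i\pdet P_i\;\Big|\det\Big(\Sigma_N+\frac{UU^\top}{N\tau}\Big)\Big|.
\]
Letting $\tau\downarrow0$, we obtain
\begin{equation}\label{eq:jac}
|\det D\mathcal F|=N^{-k}\,|\Delta(\Sigma_N,U)|\prod_i\pdet P_i.
\end{equation}
Each $\sE K_i$ is symmetric, and the compression of $K_i$ to $\Ls$ is monotone. Hence $\Sc((\Sigma_N)_\Ls)$ is defined.

\emph{Step 2: recognition of local minimax points.} Let $(z,w)$ be a preimage of data as in Step~1. Keep the scenarios fixed, and let $z'\to z$ be KKT points for costs $b'\to b$. The corresponding $w'$ are bounded, and they tend to $w$ by uniqueness. Since $D\mathcal F$ is nonsingular, $z'-z=\dot z+o(\|b'-b\|)$, where
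\[
P_i\dot w_i=\T_i\dot z,\qquad b'-b=DG_1(z)\dot z+\frac1N\sum_i\T_i^\top(I-P_i)\dot w_i.
\]
These equations imply $\dot z\in\Ls$ and $b'-b-\Sigma_N\dot z\in\Ls^\perp$. If $b'-b=(q,0)$, it follows that $\dot x=\Upsilon q$. Here $\Upsilon$ is the inverse of $\Sc((\Sigma_N)_\Ls)$ on $\Ls_x$, and is zero on $\Ls_x^\perp$.

Let $\phi$ be the Moreau envelope of $\bar\psi_N$ on $X$ with a small parameter $t$. Its gradient at $x'$ is $q=(x'-\pi_N(x'))/t$. By Remark~\ref{r:prox}, $\pi_N(x')-x=\Upsilon q+o(\|x'-x\|)$. Thus
\[
\nabla\phi(x')=(tI+\Upsilon)^{-1}(x'-x)+o(\|x'-x\|).
\]
For small $t$, this matrix is positive definite if $\Upsilon\succeq0$, and it has a negative eigenvalue otherwise. On $X$ we have $\bar\psi_N\circ\pi_N\le\phi\le\bar\psi_N$, with equality at $x$. So $x$ is a local minimizer of $\phi$ exactly when it is one of $\bar\psi_N$. Consequently, $z$ is a local minimax point if and only if $\Sc((\Sigma_N)_\Ls)\succ0$.

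Apply (F1) to $\mathcal F$ with the weight $\gamma(b)\prod_ip(\zeta^i)$, and average over the $\eta^i$. By \eqref{eq:jac}, we obtain the exact formula
\begin{multline}\label{eq:KR}
\int\gamma(b)\,\E[\nu_N^\bullet(b)]\,db\\
=\int_O\sum_{k_1,\dots,k_N}N^{-k}\int\gamma(b)\,\Delta_\bullet(\Sigma_N,U)\;d\mu_z^{k_1}\cdots d\mu_z^{k_N}\,dz,
\end{multline}
where $b$ on the right is given by \eqref{eq:F}. The terms with $k>d$ vanish.

\emph{Step 3: passage to the limit.} The determinant $\Delta(\Sigma_N,U)$ is an affine function of the minors of $\frac1N\sum_iK_i$, with bounded coefficients. Multilinearity and Laplace expansion give
\begin{equation}\label{eq:ustat}
|\Delta(\Sigma_N,U)|\le C\sum_{\mathcal I\subset\{1,\dots,N\},\ \#\mathcal I\le d}N^{-\#\mathcal I}\prod_{i\in\mathcal I}\kappa_i.
\end{equation}
By Lemma~\ref{l:defect} (i), each inner integral in \eqref{eq:KR} is therefore at most $C$. There are $O(N^j)$ patterns $(k_i)$ with $j$ nonzero entries, so the patterns with some $k_i\ge2$ contribute $O(1/N)$ in total. By symmetry, the other patterns contribute
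\begin{equation}\label{eq:main}
\int_O\sum_{j=0}^d\binom Nj N^{-j}\int\E\big[\gamma(b)\Delta_\bullet(\Sigma_N,U)\big]\,d(\mu_z^1)^{\otimes j}\,dz.
\end{equation}
In this expectation the first $j$ scenarios are fixed, and the others are independent with law $\mu_z^0$.

By Lemma~\ref{l:defect} (i) and the law of large numbers, $b\to G(z)$ and $\Sigma_N\to\Sigma(z)$. The right-hand side of \eqref{eq:ustat} is bounded by a fixed combination of averages of identically distributed integrable variables, so it is uniformly integrable. Hence the expectation in \eqref{eq:main} tends to $\gamma(G(z))\Delta_\bullet(\Sigma(z),U)$. It is at most $C\prod_{i\le j}(1+\kappa_i)$. Dominated convergence proves the first formula in (i), and (F1) applied to $G$ gives the second.

\emph{Step 4: sampled costs.} Choose $O$ so that $\|G(z)-G(z^*)\|\ge\alpha\|z-z^*\|$ on $O$ for some $\alpha>0$. The density of $b_N$ is $N^{d/2}\varphi(\sqrt N(b-G(z^*)))$, where $\varphi$ is a Gaussian density. Use it as $\gamma$ in \eqref{eq:KR}, and substitute $z=z^*+u/\sqrt N$.

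Condition on the at most $2d$ scenarios that have $k_i>0$ or belong to a given set $\mathcal I$ in \eqref{eq:ustat}. The summands in \eqref{eq:F} are bounded, so Hoeffding's inequality gives
\[
\E\,\varphi(\sqrt N(b-G(z^*)))\le Ce^{-\|u\|^2/C}.
\]
This bound dominates the integral over $u$, and it again disposes of the patterns with some $k_i\ge2$.

For fixed $u$, the factors $p(\T z-Jw)$ in $\mu_z^k$ converge boundedly to their values at $z^*$. The uniform integrability in Step~3 therefore persists, and $\Sigma_N\to\Sigma(z^*)$ in probability. By the central limit theorem, $\sqrt N(b-G(z^*))$ tends in law to $DG(z^*)u+\mathcal G$, where the law of $\mathcal G$ does not depend on $u$. The limit is thus
\[
I_\bullet(z^*)\int\E\,\varphi(DG(z^*)u+\mathcal G)\,du=M_\bullet(z^*).\qedhere
\]
\end{proof}

The integrals \eqref{eq:I} involve the whole distribution of the kinks. Their main features, however, depend only on $\Sigma$ and $R$.

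\begin{corollary}\label{c:det}
Let $z\in\inte Z$, let $DG(z)$ be nonsingular, and write $\nabla^2\bar\psi=\Sc(DG(z))$.
\begin{itemize}
\item[(i)] $M_l(z)>0$ if and only if $\Sc(\Sigma(z))$ is positive definite on $\ker R_x(z)$.
\item[(ii)] $M_l(z)\ge\det R_x/|\det\nabla^2\bar\psi|$.
\item[(iii)] If $\Sc(\Sigma(z))\prec0$, then equality holds in (ii), and
\[
M_{kkt}(z)=\frac{\det(2R_x-\nabla^2\bar\psi)}{|\det\nabla^2\bar\psi|}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
For a finite measure $\rho$ with bounded support,
\begin{equation}\label{eq:CB}
\det\Big(\Sigma+\int uu^\top d\rho\Big)=\sum_{j=0}^d\frac1{j!}\int\Delta(\Sigma,U)\,d\rho^{\otimes j}.
\end{equation}
For finitely supported $\rho$ this is the multiaffine expansion noted above. The general case follows by weak approximation.

(i) For $\rho_z^{\otimes j}$-a.e.\ $U$ we have $\Ls_x\supset\ker R_x$. Together with \eqref{eq:schur}, this gives necessity. For $j=\operatorname{rank}R_x$, the bases of the range of $R_x$ form a set of positive $\rho_z^{\otimes j}$-measure. For them $\Ls=\ker R_x\times\R^{m_1}$, which gives sufficiency.

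(ii) and (iii) Multiply the part of $\rho_z$ on $\R^{n_1}\times\{0\}$ by $\tau$, and let $j_x$ count the columns of $U$ in this block. Then \eqref{eq:CB} gives the polynomial identity
\[
\sum_j\frac1{j!}\int\tau^{j_x}\Delta(\Sigma,U)\,d\rho_z^{\otimes j}=\det(\Sigma_{yy}+R_y)\,\det\big(\nabla^2\bar\psi+(\tau-1)R_x\big).
\]
At $\tau=1$ the right-hand side is $\det DG$. The coefficient of $\tau^{n_1}$ collects the terms with $\Ls_x=\{0\}$, for which $\Delta=\Delta_l$. This proves (ii).

If $\Sc(\Sigma)\prec0$, then every $\Sc(\Sigma_\Ls)$ with $\Ls_x\ne\{0\}$ is negative definite by \eqref{eq:schur}. No other term contributes to $I_l$, and $|\Delta|=(-1)^{n_1-j_x}\Delta$. Taking $\tau=-1$ proves (iii).
\end{proof}

In Example~\ref{ex:1} we have $\Sigma=-\theta I$ and $R=I$. Hence $M_l=|1-\theta|^{-n}$ and $M_{kkt}=(1+\theta)^n|1-\theta|^{-n}$.

We can now prove the converse of Theorem~\ref{t:transfer}. It shows in particular that kinks in the recourse of the \emph{maximizing} player are enough to create spurious local minimax points.

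\begin{theorem}\label{t:iff}
Suppose that $\inte Z\ne\emptyset$. The SAA is faithful for every admissible $\psi_1$ if and only if $R=0$ on $Z$. If $R\not\equiv0$ on $Z$, then for some quadratic $\psi_1$ there is an open set that contains no true local minimax point for any cost, while $\int\E[\nu_N^l(b)]\,db$ has a positive limit for this set.
\end{theorem}

\begin{proof}
If $R=0$ on $Z$, then Lemma~\ref{l:defect} and the chain rule give Assumption~\ref{a:inter}, and Theorem~\ref{t:transfer} applies.

Otherwise $R(z_0)\ne0$ at an interior point $z_0$. Take $\psi_1$ quadratic with $\nabla^2_{yy}\psi_1=-\sigma I$. The blocks $\Sigma_{xx}$ and $\Sigma_{xy}$ of $\Sigma(z_0)$ can then be prescribed freely.

If $R_x\ne0$, take $\Sigma_{xy}=0$ and $\Sigma_{xx}=I-\tau R_x$ with $\tau$ large. Then $\Sc(DG)=I-(\tau-1)R_x$. If $R_x=0$, then $R_y\ne0$, and we can choose $\Sigma_{xy}$ so that the positive semidefinite matrix
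\[
\mathcal Y:=\Sigma_{xy}\big(\Sigma_{yy}^{-1}-(\Sigma_{yy}+R_y)^{-1}\big)\Sigma_{xy}^\top
\]
is nonzero. Choose $\Sigma_{xx}$ so that $\Sc(\Sigma)=\tau I$ with $\tau>0$ small. Then $\Sc(DG)=\tau I-\mathcal Y$.

In both cases $\Sc(DG(z_0))$ is nonsingular and has a negative eigenvalue, while $I_l(z_0)>0$ by Corollary~\ref{c:det} (i). These properties persist on a ball $\B(z_0,2\epsilon)\subset\inte Z$, which therefore contains no true local minimax point. For $O=\B(z_0,\epsilon)$ and a sufficiently large $\C$, Theorem~\ref{t:count} gives
\[
\liminf_{N\to\infty}\E[e_N(\epsilon,\C)]\ge\int_OI_l(z)\,dz>0.
\]
Since $e_N$ is bounded, it does not tend to zero in probability.
\end{proof}

\subsection{Cluster points of sampled local minimax points}

A positive expected count could be caused by rare samples. We exclude this for linear-quadratic problems. The hypothesis on $V$ below is met by linear, bilinear and quadratic second-stage problems, for which the graph of $V$ is a projection of the solution set of a linear complementarity system.

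\begin{theorem}\label{t:cluster}
Suppose that $\psi_1$ is quadratic and that the graph of each $V$ is a union of at most $m$ polyhedra. Then for a.e.\ $b$ the following holds a.s. Every $z\in S_{kkt}(b)\cap\inte Z$ for which $\Sc(\Sigma(z))$ is positive definite on $\ker R_x(z)$ is a cluster point of a sequence $z_N\in S^N_l(b)$. In particular, this applies to every interior KKT point with $R_x(z)\succ0$.
\end{theorem}

\begin{proof}
By (F1), we need only consider points at which $DG$ is nonsingular. They are covered by countably many balls $O\subset\inte Z$ such that, for some $\alpha>0$, $\|G(z')-G(z)\|\ge\alpha\|z'-z\|$ on the closure of $O$. Fix one such ball. Let $\nu_N$ be the number of isolated sampled KKT points in $O$. It equals $\nu_N^{kkt}$ for a.e.\ data. We first prove that
\begin{equation}\label{eq:UI}
\lim_{k\to\infty}\limsup_{N\to\infty}\int\E[\nu_N\one\{\nu_N>k\}]\,db=0.
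\end{equation}

Insert the factor $\one\{\nu_N>k\}$ into \eqref{eq:KR}. By the uniform integrability and the domination in Step~3, it suffices to show that $\nu_N$ is tight under the law used in \eqref{eq:main}. Under this law, $z$ and the first $j$ scenarios are fixed, the other scenarios are independent copies of $\xi$, and $b$ is given by \eqref{eq:F}.

We start by locating the other KKT points. For $a\in\Gamma_N(z')$, put
\[
\varepsilon(z',a):=a-\Gamma(z')-\big(b-G(z)\big),\qquad\delta(z'):=\sup_{a\in\Gamma_N(z')}\|\varepsilon(z',a)\|.
\]
By Lemma~\ref{l:defect} (iii), $\E[\delta(z')^2]\le C(\|z'-z\|/N+1/N^2)$.

Let $1/N\le r\le2\operatorname{diam}O$ and $0<\tau<1$. Take a $\tau r/2$-net $\mathcal Z$ of $\B(z,2r)$ whose size depends only on $\tau$ and $d$. Suppose that $\|z'-z\|\le r$ and $\varepsilon=\varepsilon(z',a)\ne0$. Choose $z''\in\mathcal Z$ within $\tau r/2$ of $z'+\tau r\varepsilon/\|\varepsilon\|$. Monotonicity of $\Gamma_N$ and Lipschitz continuity of $\Gamma$ give
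\[
\tfrac12\tau r\|\varepsilon\|\le\varepsilon^\top(z''-z')\le\tfrac32\tau r\big(\delta(z'')+C\tau r\big).
\]
Hence $\delta\le3\max_{\mathcal Z}\delta+3C\tau r$ within distance $r$ of $z$. For a fixed small $\tau$, Chebyshev's inequality yields
\[
\Pp\Big(\sup_{\|z'-z\|\le r}\delta(z')\ge\frac{\alpha r}2\Big)\le\frac C{Nr}.
\]
A sampled KKT point $z'\in O$ satisfies $\delta(z')\ge\|G(z')-G(z)\|\ge\alpha\|z'-z\|$. Let $\varrho\ge1$, and sum over $r=2^i\varrho/N$, $i\ge1$. With probability at least $1-C/\varrho$, all sampled KKT points in $O$ lie in $\B(z,\varrho/N)$.

Next we count them. The map $V$ is single-valued a.e.\ and monotone. It is therefore affine on the interior of the projection onto $\R^\ell$ of each polyhedron in its graph. Within a bounded region, the $r$-neighborhood of the boundary of a convex set has measure at most $Cr$. As $p$ is bounded, $\Gamma(\cdot,\xi)$ is affine on $\B(z,\varrho/N)$ except with probability $C\varrho/N$.

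The number $\chi$ of scenarios for which $\Gamma(\cdot,\xi^i)$ is not affine on this ball thus has mean at most $j+C\varrho$. Choose one polyhedron for each of these scenarios. The KKT points in the ball that are compatible with this choice form a convex set, which contains at most one isolated KKT point. Hence $\nu_N\le m^\chi$ with probability at least $1-C/\varrho$. This proves tightness, and so \eqref{eq:UI}.

By \eqref{eq:UI}, Theorem~\ref{t:count} (i) extends from continuous to bounded measurable $\gamma$. For each $b$, the event that $\nu_N^l(b)\ge1$ infinitely often is invariant under finite permutations of the sample. By the Hewitt--Savage law, it has probability zero or one. Let $\C_0$ be the set of $b=G(z)$, with $z\in O$ and $M_l(z)>0$, for which this probability is zero. For $b\in\C_0$ we have $\nu_N^l(b)\to0$ a.s., so \eqref{eq:UI} gives
\[
0=\lim_{N\to\infty}\int_{\C_0}\E[\nu_N^l(b)]\,db=\int_{\C_0}M_l\big((G|_O)^{-1}b\big)\,db.
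\]
Thus $|\C_0|=0$. Finally, by (F2), every cluster point of sampled KKT points in $O$ solves $G(z)=b$ in the closure of $O$. It therefore equals $(G|_O)^{-1}b$.
\end{proof}

\begin{remark}
In Example~\ref{ex:1} with $\theta=\frac12$, let the coordinates of $b$ be independent, with a common bounded density for which the true solution is interior. The number of sampled local minimizers is then a product of $n$ independent, identically distributed positive integers. By Theorem~\ref{t:count} and \eqref{eq:UI}, each factor exceeds one with a probability that stays away from zero as $N\to\infty$. Exponential growth in $n$ is therefore typical.
\end{remark}

\section{A relaxed sample average approximation}

We return to general $f$, $g$ and $\psi_1$. Under Assumption~\ref{a:rhs}, define
\[
Q_N^\lambda(z):=\frac1N\sum_{i=1}^Nv_\lambda(\T_iz-\zeta^i,\eta^i),
\]
with $v_\lambda$ as in \eqref{eq:moreau}. In the relaxed second stage, each player may shift their own right-hand side at a quadratic price. By (F3), the saddle point in \eqref{eq:moreau} lies within $C\lambda$ of $(s_x,s_y)$. Hence $|Q_N^\lambda-Q_N|\le C\lambda$ on bounded sets.

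\begin{theorem}\label{t:relax}
Suppose that Assumption~\ref{a:rhs} holds, and let $0<\lambda_N\to0$.
\begin{itemize}
\item[(i)] If $N\lambda_N\to\infty$, then $\{Q_N^{\lambda_N}\}$ is faithful.
\item[(ii)] If $\liminf N\lambda_N<\infty$, then it is not faithful in Example~\ref{ex:1} with $n=1$ and $\theta=\frac32$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) Almost surely, $Q_N^{\lambda_N}\to Q$ pointwise. Its operator is $a_N=\frac1N\sum_i\Gamma^{\lambda_N}(\cdot,\xi^i)$. Since $\zeta$ has a density, $a_N$ is a.s.\ differentiable at each fixed $z\in Z$. By Lemma~\ref{l:defect} (iii),
\[
\E\|Da_N(z)-D\Gamma(z)\|^2\le\frac C{N\lambda_N}+2\,\big\|\E[D\Gamma^{\lambda_N}(z,\xi)]-D\Gamma(z)\big\|^2,
\]
which tends to zero boundedly. Take $z=\Pi w$. By the chain rule, $D(a_N\circ\Pi)\to D(\Gamma\circ\Pi)$ in $L^2$, jointly in the sample and in $w$ on bounded sets. Every subsequence therefore has a further subsequence to which Proposition~\ref{p:criterion} (ii) applies a.s. This proves that $e_N(\epsilon,\C)\to0$ in probability.

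(ii) The relaxed objective is $C^1$ and piecewise quadratic. At a fixed $x\in(\frac18,\frac38)$, its second derivative is $\beta_N/(N\lambda_N)-\frac32$, where $\beta_N$ is binomial with parameters $(N,\lambda_N)$. By (F1), the expected number of local minimizers in this interval, integrated over $b$, is
\[
\frac14\,\E\Big(\frac{\beta_N}{N\lambda_N}-\frac32\Big)_+\ge\frac18\,\E\Big[\frac{\beta_N}{N\lambda_N}\one\{\beta_N\ge3N\lambda_N\}\Big]=\frac18\,\Pp(1+\beta_N'\ge3N\lambda_N).
\]
Here $\beta_N'$ is binomial with parameters $(N-1,\lambda_N)$. Along a subsequence on which $N\lambda_N$ has a finite limit, the Poisson limit theorem bounds this probability away from zero. The true objective is strongly concave, so its local minimizers are endpoints of $X$. Hence $\E[e_N(\frac1{16},[-2,2])]\not\to0$. As $e_N$ is bounded, the sequence is not faithful.
\end{proof}

For example, $\lambda_N=(\log N)/N$ gives a faithful approximation and changes the objective by much less than the usual sampling error $N^{-1/2}$.

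\section{Conclusion}

The SAA preserves the number and the type of the KKT points when the expectation commutes with the second derivative of the recourse function. For continuous right-hand sides this condition is also necessary. When it fails, the spurious points do not disappear as the sample grows, and their expected number has an explicit limit. A relaxation at any vanishing scale much larger than $1/N$ removes them.

The results concern generic or sampled costs, and Example~\ref{ex:2} shows that some such restriction is unavoidable. The positive results include points on the boundary of $Z$, whereas the counting formulas are proved for interior points. The almost sure occurrence of spurious points is proved for linear-quadratic problems. For general recourse the negative results hold in expectation.

\section{Appendix: Stability of isolated local minimizers}

The following mountain-pass argument requires no second derivatives. We use Remark~\ref{r:prox} with $t=1/(2L)$, so that
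\begin{equation}\label{eq:descent}
\bar\psi_N(x)-\bar\psi_N(\pi_N(x))\ge L\|\pi_N(x)-x\|^2\qquad\text{for }x\in X.
\end{equation}

\begin{lemma}\label{l:type}
Fix $b$, and let finite convex-concave functions $Q_N$ converge pointwise to $Q$. Suppose that $x^*$ and $x_N$ are the only fixed points of $\pi$ and $\pi_N$, respectively, in the closure of $\B(x^*,2r)$, and that $x_N\to x^*$. Then, for all large $N$, $x_N$ is a local minimizer of $\bar\psi_N$ on $X$ if and only if $x^*$ is a local minimizer of $\bar\psi$ on $X$.
\end{lemma}

\begin{proof}
All points below lie in $X$. By (F2), $\bar\psi_N\to\bar\psi$ uniformly. By strong convexity, $\pi_N\to\pi$ uniformly as well. A local minimizer that is an isolated fixed point is strict. If $x^*$ is a local minimizer, then $\bar\psi_N$ has local minimizers that tend to $x^*$, and for large $N$ they must equal $x_N$.

Suppose now that $x^*$ is not a local minimizer. There is $\tau\in(0,r)$ such that, for large $N$,
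\[
\|\pi_N(x)-x\|\ge\tau\qquad\text{whenever }r\le\|x-x^*\|\le2r.
\]
Choose $x'$ with $\bar\psi(x')<\bar\psi(x^*)$ so close to $x^*$ that, for large $N$, the segment $\mathcal S=[x_N,x']$ lies in $\B(x^*,r)$ and
\[
\bar\psi_N(x')<\bar\psi_N(x_N),\qquad\max_{\mathcal S}\bar\psi_N<\bar\psi_N(x_N)+L\tau^2.
\]

Let $\mathcal S_0$ consist of the points of $\mathcal S$ whose orbits under $\pi_N$ never fall below the level $\bar\psi_N(x_N)$. This set is closed, contains $x_N$, and omits $x'$. By \eqref{eq:descent}, the steps of an orbit starting in $\mathcal S_0$ are shorter than $\tau$ and tend to zero. The orbit can neither visit the shell $r\le\|x-x^*\|\le2r$ nor jump across it. Its cluster points are fixed points, so it converges to $x_N$.

Assume that $x_N$ is a local minimizer. Choose $s>0$ such that $x_N$ is the unique minimizer within distance $2s$. Let $\vartheta>\bar\psi_N(x_N)$ be the infimum of $\bar\psi_N$ over $s\le\|x-x_N\|\le2s$. Since $\pi_N$ is $2$-Lipschitz and does not increase $\bar\psi_N$, it maps the relatively open set
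\[
\{x\in\B(x_N,s):\bar\psi_N(x)<\vartheta\}
\]
into itself. Every orbit starting in $\mathcal S_0$ enters this set, and so do the orbits of nearby points. These orbits never fall below the level $\bar\psi_N(x_N)$. Hence $\mathcal S_0$ is also open in $\mathcal S$, which contradicts the connectedness of $\mathcal S$.
\end{proof}

\end{document}
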